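# Self-Sustaining Erasures in Sequential Genotype Hiding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Cho and El Rouayheb hide sensitive genotypes with perfect privacy by scanning a genome and erasing as little as possible at each step. We study their left-to-right scan on the Li–Stephens model when only the first position is sensitive. With crossover probability $\epsilon$, an optimal mechanism needs at most $1/\epsilon$ erasures on average. For every fixed error probability below $1/2$, we construct reference panels on which the scan makes at least $\exp(\epsilon^{-1/3+o(1)})$ erasures on average, although two suffice. On a second family of panels, with $\epsilon=(\ln n)^{-5}$, it erases a constant fraction of a genome of length $n$. The panels are artificial and large, with up to $n^{3/\epsilon}$ haplotypes. Conversely, the scan makes at most $\exp(13\epsilon^{-1/2})$ erasures on average for every panel, so its worst case is stretched-exponential in $1/\epsilon$. Scanning in the opposite direction always costs $O(\epsilon^{-1}\ln\epsilon^{-1})$.

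## I. Introduction

### A. Motivation

Deleting a sensitive genotype does not hide it, since it can be imputed from the rest of the genome. Ye, Cho and El Rouayheb [1] asked how many erasures are needed to make the released sequence independent of the sensitive genotypes. They gave a sequential mechanism that minimizes the erasure probability at each step, and implemented it efficiently for the Li–Stephens hidden Markov model (HMM) [2]. Later work has considered count queries [3] and local redaction [4].

When the first symbol of a Markov chain is to be hidden, this mechanism is optimal [1]. Ye, Liu, Parag and El Rouayheb [5] recently bounded its cost on ergodic chains by a constant controlled by a spectral gap. We know of no comparable analysis for HMMs. The simulations in [1] show a gap between the mechanism and a converse bound at small crossover probabilities, and leave open how much of the gap is due to the mechanism.

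One might expect erasures to stop soon after the model forgets the sensitive genotype. However, the decision to erase a position depends on that genotype, so an erased symbol becomes a new secret that must be protected in turn. We show that this process can sustain itself over a length stretched-exponential in the memory of the model.

### B. Coupling background

On binary data with one sensitive position, the mechanism is equivalent to coupling two sequences maximally, one symbol at a time. This coupling is classical; see Bressaud, Fernández and Galves [6]. Step-by-step couplings are known to be inefficient in other settings. Kumar and Ramesh [7] proved an exponential lower bound for Markovian couplings of a rapidly mixing chain. Beigi et al. [8] separated online from offline Hamming transport by a factor of $n$ for unrestricted distributions.

The Li–Stephens model presents a different obstacle. At every position, with probability at least $\epsilon$, it forgets its entire past. We must therefore keep these restarts from being noticed. We use the familiar fact that weak biases contribute linearly to disagreements but only quadratically to relative entropy, which also underlies the block couplings of Gallesco and Takahashi [9]. Our introductory example adapts the idea behind Kaijser's unstable filter [10].

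### C. Setup and contributions

Throughout, the first position is the only sensitive one. Our main result is a stretched-exponential lower bound for the left-to-right mechanism, Algorithm 1 of [1], in exactly the model used there. We complement it with an upper bound of the same form; the two exponents, $1/3$ and $1/2$, do not match. We also show that such costs require large panels, and that reversing the order removes them.

Section II fixes the model, and Section III states the results. Section IV gives the coupling description and treats the reversed order. Sections V and VI prove the lower and upper bounds, and Section VII lists open questions.

## II. The Problem and the Model

A mechanism maps $\mathbf X=(X_1,\dots,X_n)$ to $\mathbf Y$ subject to
$$Y_i\in\{X_i,*\}\quad\textbf{(Faithfulness)},\qquad I(X_1;\mathbf Y)=0\quad\textbf{(Privacy)}.$$
Its cost is the expected number of erasures, and $\mathsf{OPT}$ is the least possible cost. We assume that $X_1$ is not constant, so $\mathsf{OPT}\ge1$.

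The sequential mechanism of [1] releases $x_i$ with probability
$$\frac{\min_u p(x_i\mid X_1=u,\,y_{[i-1]})}{p(x_i\mid x_1,\,y_{[i-1]})},\tag{1}$$
where $u$ ranges over the support of $X_1$. We write $\mathsf G$ for its cost, and $\mathsf G^{\rm rev}$ for the cost of the same rule in the order $n,n-1,\dots,1$.

**Definition 1.** A Li–Stephens model consists of a panel of $m\ge2$ haplotypes in $\{\pm1\}^n$, a crossover probability $0<\epsilon\le1/4$, and an error probability $0\le\theta<1/2$. A hidden index starts uniformly in $[m]$. At each step it moves to each other index with probability $\epsilon/(m-1)$. Let $V_i$ be the $i$th symbol of the haplotype indexed at step $i$. Then $\mathbf X$ is obtained by flipping each $V_i$ independently with probability $\theta$.

Put $\beta=1-2\theta$ and $\rho=\epsilon m/(m-1)\in[\epsilon,2\epsilon]$. Equivalently, each position $i\ge2$ is independently a *restart* with probability $\rho$. Each restart begins a new segment, and each segment copies an independent uniform member of the panel. For any law $Q$ on $\{\pm1\}^n$, let $p_Q$ be the law of $\mathbf X$ when the segments instead copy independent samples from $Q$.

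Every Li–Stephens model has $\mathsf{OPT}\le1/\epsilon$. Indeed, one can sample the restarts conditionally on $\mathbf X$ and erase the first segment, in the spirit of [5].

We write $\mathrm{TV}$ for total variation distance and $D(\cdot\|\cdot)$ for relative entropy in nats.

## III. Performance Bounds

**Theorem 1.** *Fix $\theta\in[0,1/2)$ and $\alpha>0$. There is $c>0$ such that the following holds for all sufficiently small $\epsilon$ and all $n\ge1/\epsilon$.*

*(a) If $\ln n\le c\,(\epsilon\ln\frac1\epsilon)^{-1/3}$, some panel of size $m\le n^{3/\epsilon}$ has*
$$\mathsf{OPT}\le2\qquad\text{and}\qquad\mathsf G\ge\epsilon n.$$

*(b) If $\ln n\le c\,(\epsilon\ln\frac1\epsilon)^{-1/4}$, some panel of size $m\le n^{3/\epsilon}$ has*
$$\mathsf{OPT}\le2\qquad\text{and}\qquad\mathsf G\ge\Big(\tfrac12(1-2\theta)^3-\alpha\Big)n.$$

For instance, take $\theta=0.01$, $n$ large and $\epsilon=(\ln n)^{-5}$. On some panel of quasi-polynomial size, the mechanism erases 47% of the genome on average, although the model forgets its past about once every $\ln^5n$ positions.

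**Theorem 2.** *Every Li–Stephens model, of any length, satisfies*
$$\ln\mathsf G\le\min\Big\{\frac{13}{\sqrt\epsilon},\ \ C_\theta\ln\frac m\epsilon\,\ln^2\frac1\epsilon\Big\},$$
*where $C_\theta$ depends only on $\theta$.*

The second bound shows that a stretched-exponential cost requires a panel of at least stretched-exponential size. Combining the first bound with Theorem 1(a), at the largest permitted $n$, gives the following.

**Corollary 1.** *Fix $\theta<1/2$ and let $\epsilon\to0$. The suprema of $\mathsf G$ and of $\mathsf G/\mathsf{OPT}$, over all lengths and panels, both lie between $\exp(\epsilon^{-1/3+o(1)})$ and $\exp(13\epsilon^{-1/2})$.*

**Theorem 3.** *Every Li–Stephens model satisfies $\mathsf G^{\rm rev}\le1+\epsilon^{-1}\big(1+\ln(2/\epsilon)\big)$.*

*Example.* Without restarts, endless erasures already occur for second-order Markov chains. Fix $0<q<1$, use the alphabet $\{0,1,\mathsf s,\mathsf f\}$, and let $X_1$ be a uniform bit. A bit is repeated with probability $1-q$, and is followed by each of the letters $\mathsf s,\mathsf f$ with probability $q/2$. The pair $(a,\mathsf s)$ is followed by $a$, and $(a,\mathsf f)$ by $1-a$. The chain of allowed pairs is irreducible and aperiodic.

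Erasing through the first letter is private and costs at most $1+1/q$. Under (1), by induction, each output prefix determines one input prefix for each value of $X_1$. These two prefixes have identical letters and complementary bits. Thus every letter is released and every bit is erased, so $\mathsf G\ge(1-q)n$ for all $n$.

## IV. The Mechanism as a Coupling

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. To *sample a binary sequence from $U$*, set its $t$th symbol to $+1$ exactly when $U_t$ is at most the conditional probability of $+1$ given the preceding symbols.

**Lemma 2.** *Fix a binary source and a processing order. For $u=\pm1$, set $X_1^u=u$ and sample the other positions of $\mathbf X^u$ in that order, from the same $U$, according to $p(\cdot\mid X_1=u)$. The set erased by the sequential mechanism has the law of $\{i:X_i^+\ne X_i^-\}$.*

*Proof.* Position 1 is always erased. Suppose inductively that the output so far, together with $X_1=u$, determines the processed input $x^u$. The mechanism has read nothing else. Hence the probability $a_u$ of a next symbol $+1$ used in (1) is the source probability given $X_1=u$ and $x^u$.

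Say $a_+\ge a_-$. The outputs $+1,-1,*$ then have probabilities $a_-,\ 1-a_+,\ a_+-a_-$. Under $u=+1$ only a $+1$ can be erased, and under $u=-1$ only a $-1$. The three outputs therefore extend $(x^+,x^-)$ by $(+,+)$, $(-,-)$ and $(+,-)$. Sampling from $U$ has the same transitions. ∎

**Lemma 3.** *Sample two sequences with laws $P,P'$ from the same $U$. They differ within the first $j$ symbols with probability at most $2\sum_{t\le j}\mathrm{TV}(P_{[t]},P'_{[t]})$, where $P_{[t]}$ is the law of the first $t$ symbols.*

*Proof.* Let $x$ be a prefix of length $t-1$ that is possible under both laws, and let $a,a'$ be the two probabilities of a next $+1$. The sequences share the prefix $x$ and then differ with probability at most $P(x)|a-a'|$. With $\nu=P-P'$,
$$P(x)(a-a')=(1-a')\,\nu(x,+1)-a'\,\nu(x,-1).$$
Take absolute values and sum over $x$ and $t$. ∎

*Proof of Theorem 3.* A restart in $\{2,\dots,t\}$ makes $(X_t,\dots,X_n)$ independent of $X_1$. The two conditional laws of this suffix are therefore within $(1-\epsilon)^{t-1}$ in total variation. By Lemmas 2 and 3, position $j\ge2$ is erased with probability at most $2(1-\epsilon)^{j-1}/\epsilon$. Hence
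$$\mathsf G^{\rm rev}\le1+\int_0^\infty\min\{1,\,2e^{-\epsilon z}/\epsilon\}\,dz=1+\frac{1+\ln(2/\epsilon)}{\epsilon}.\qquad∎$$

## V. A Panel That Sustains Erasures

In this section we prove Theorem 1. The genome is divided into blocks. Each block carries $N$ bits with a small bias $\eta$ toward parities of the preceding block. If the coupled sequences differ enough in one block, about $\eta N$ differences arise in the next. On the other hand, the block's log-likelihood ratio against uniform bits has variance only about $\eta^2N$, so it says little about restarts.

With $N=\Lambda^3$ and $\eta=\Lambda^{-2}$, both a shortage of differences and a large likelihood ratio have probability $e^{-\Omega(\Lambda)}$. Repetition will protect the bits against errors. Random breaks in the repetitions will disguise the restarts.

### A. Construction

Fix the constants
$$\delta=\min\{\alpha/14,\ \beta^2/30\},\qquad\kappa=\delta^2/8,\qquad\gamma=e^3/\delta,\qquad\Gamma=2\gamma^4.$$
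Set $s=\lceil4\epsilon^{-1}\ln n\rceil$ and $m=2^{s+1}n^8$. This determines $\rho$, and $m\le n^{3/\epsilon}$ for small $\epsilon$. For an integer $\Lambda$, put
$$N=\Lambda^3,\qquad\eta=\Lambda^{-2},\qquad\sigma=\frac4{\delta\Lambda},\qquad\lambda=\Gamma\Lambda\rho,$$
and let $k$ be the least odd integer that is at least $6\beta^{-2}\ln\Lambda$. For a small constant $c_1>0$, choose $\Lambda$ and a length $\ell$ as follows.

- In part (a), $\Lambda=\lfloor c_1(\epsilon\ln\frac1\epsilon)^{-1/3}\rfloor$ and $\ell=1$.
- In part (b), $\Lambda=\lfloor c_1(\epsilon\ln\frac1\epsilon)^{-1/4}\rfloor$ and $\ell=\lceil kN/\delta\rceil$.

Let $B=kN+\ell$. Then $\rho B=O(c_1^3)$ in (a) and $\rho\Lambda B=O(c_1^4)$ in (b), with constants depending on $\theta$ and $\alpha$. Taking first $c_1$ and then $c$ small enough gives
$$\lambda B\le\kappa\Lambda/8,\qquad\lambda\ell\le\delta,\qquad n\le e^{\kappa\Lambda/2}.\tag{2}$$
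The first inequality implies $\rho B\le\delta^2/64$ and $\lambda k\le\kappa\eta/8$. Since $\epsilon$ is small, $\Lambda$ exceeds any constant we need.

**Layout.** Positions 1 and 2 are followed by a *short group* of $k$ positions, called group 0. Next come as many blocks of length $B$ as fit. Each block consists of $N$ short groups followed by one *long group* of $\ell$ positions. Leftover positions equal $+1$ in every haplotype.

**Parents.** Each group $g$ of block 1 has the parent set $T_g=\{0\}$. For $g$ in block $b\ge2$, the set $T_g$ contains each short group of block $b-1$ with probability $\sigma$. All these choices are independent. The family $T=(T_g)$ is shared by all haplotypes. We average over it and fix it at the end.

**Haplotypes.** Given $T$, draw $H\sim Q_T$ as follows.

1. Let $H_1,H_2$ be independent uniform signs, and put $Z_0=H_1H_2$.
2. Draw a sign $Z_g$ for each later group, in order. Let $C_g=\prod_{f\in T_g}Z_f$. A short group is *frozen* if some earlier partial sum of the terms $Z_fC_f$, counted from the start of its block, has absolute value $1/\eta$. Given everything drawn earlier, $Z_g$ has mean
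$$\begin{cases}\eta C_g,&g\text{ short and not frozen},\\0,&g\text{ short and frozen},\\(1-\delta)C_g,&g\text{ long}.\end{cases}$$
3. Independently declare each position $i\ge2$ a *break* with probability $(\lambda-\rho)/(1-\rho)$.
4. Set the first symbol of group $g$ to $Z_g$. Each later symbol of the group is a fresh uniform sign if it is a break, and repeats its predecessor otherwise.

The law $Q_T$ is invariant under negating $H_1$ and $H_2$ together. Until Section V-D, the source is $p_{Q_T}$, and $\mathbf V$ denotes its sequence before errors.

### B. Predictions made by the mechanism

Call position $i\ge2$ *marked* if it is a restart, or a break of the haplotype copied at $i$. Positions are marked independently with probability $\lambda$. Given the set $M$ of marks, each mark is independently a restart with probability $\rho/\lambda$. The next lemma says that even the error-free sequence does not reveal which marks are restarts.

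**Lemma 4.** *For every marked position $i$ in a block, $\Pr(i\text{ is a restart}\mid\mathbf V,M,T)\le1/\Lambda$.*

*Proof.* See Appendix A. ∎

For a short group $g$, let $\hat Z_g$ be the majority of $\mathbf X$ on $g$. For a group $g$ in a block, put $\hat C_g=\prod_{f\in T_g}\hat Z_f$.

A short group is *noisy* if errors flip most of its symbols. By Hoeffding's inequality this has probability at most $e^{-k\beta^2/2}\le\Lambda^{-3}$. The group is *unreliable* if it is noisy or has a mark after its first position, so
$$\Pr(g\text{ is unreliable})\le\Lambda^{-3}+\lambda k\le\kappa\eta.\tag{3}$$
On a reliable group, $\hat Z_g$ equals the sign $Z_g$ of the haplotype copied there.

Let $\mathsf{Bad}$ be the union of three events:

- (i) the haplotype of some segment has a frozen group;
- (ii) some block has more than $\kappa\Lambda$ marks or more than $\kappa\Lambda$ noisy groups;
- (iii) a restart occurs by the end of block 1, or group 0 is unreliable.

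**Lemma 5.** $\Pr(\mathsf{Bad})\le\delta^2$.

*Proof.* Until a block freezes, its short-group terms $Z_gC_g$ are distributed as independent signs of mean $\eta$. Their total drift is at most $\eta N=\Lambda\le1/(2\eta)$. By Hoeffding's maximal inequality, the block freezes with probability at most $2e^{-1/(8\eta^2N)}=2e^{-\Lambda/8}$. Thus (i) has probability at most $2n^2e^{-\Lambda/8}$.

Each count in (ii) is binomial with mean at most $\kappa\Lambda/8$. It exceeds $\kappa\Lambda$ with probability at most $(e/8)^{\kappa\Lambda}\le e^{-\kappa\Lambda}$, so (ii) has probability at most $2ne^{-\kappa\Lambda}$.

Both bounds tend to zero by (2). Finally, (iii) has probability at most $2\rho B+\kappa\eta\le\delta^2/2$. ∎

Let $\mathcal F_g$ be generated by the symbols of $\mathbf X$ before group $g$ and by the parent sets of the earlier groups. Put $\mu_g=\Pr(\mathsf{Bad}\mid\mathcal F_g)$. Note that $T_g$ is independent of $\mathcal F_g$, and that later parent sets do not affect the law of $\mathbf X$ through group $g$.

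**Lemma 6.** *Let $g$ lie in a block. On the event $\mu_g\le\delta$,*
$$\mathbb E\Big[\big|\mathbb E[\hat Z_g\mid\mathcal F_g,T_g]-\eta\hat C_g\big|\ \Big|\ \mathcal F_g\Big]\le7\delta\eta\qquad\text{if $g$ is short},\tag{4}$$
$$\mathbb E\Big[\big|\mathbb E[X_i\mid\mathcal F_g,T_g]-\beta\hat C_g\big|\ \Big|\ \mathcal F_g\Big]\le9\delta\qquad\text{if $g$ is long and }i\in g.\tag{5}$$

*Proof.* Let $g$ lie in block $b$. In this proof, $Z_g$ and $C_g$ refer to the haplotype copied at the first position of $g$. Let $\mathcal E$ be the event that this haplotype is frozen at $g$ or that $C_g\ne\hat C_g$. We first show that
$$\Pr(\mathcal E\mid\mathcal F_g)\le\mu_g+2\delta.\tag{6}$$
For $b=1$ this holds because $\mathcal E\subseteq\mathsf{Bad}$. For $b\ge2$, the event $\mathcal E\setminus\mathsf{Bad}$ implies one of the following.

- Blocks $b-1$ and $b$ together have at most $2\kappa\Lambda$ marks, and one of them is a restart. By Lemma 4 this has probability at most $2\kappa\le\delta$ given $(\mathbf V,M,T)$. The errors are independent of everything else, so the bound also holds given $\mathcal F_g$.
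- Block $b-1$ has at most $2\kappa\Lambda$ unreliable groups, and $T_g$ contains one. The set $T_g$ is independent of $\mathcal F_g$, the marks and the errors taken together. So this has conditional probability at most $2\kappa\Lambda\sigma=\delta$.

This proves (6).

Suppose that $g$ is short. Condition on $T$, the restarts, the errors, and everything drawn before group $g$ in every haplotype. This determines $\mathcal E$. The conditional mean of $Z_g$ is $\eta\hat C_g$ outside $\mathcal E$, and always lies in $[-\eta,\eta]$. Also, the reliability of $g$ is independent of $(\mathcal F_g,T_g)$. By (3),
$$\big|\mathbb E[\hat Z_g\mid\mathcal F_g,T_g]-\eta\hat C_g\big|\le2\eta\Pr(\mathcal E\mid\mathcal F_g,T_g)+2\kappa\eta.$$
Averaging over $T_g$ and using (6) gives (4).

If $g$ is long, then $V_i\ne Z_g$ with conditional probability at most $\lambda\ell\le\delta$. The same conditioning gives
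$$\big|\mathbb E[V_i\mid\mathcal F_g,T_g]-\hat C_g\big|\le2\delta+\delta+2\Pr(\mathcal E\mid\mathcal F_g,T_g).$$
The error at $i$ multiplies the mean by $\beta$, and (5) follows. ∎

### C. Persistence of the disagreements

Draw $T$, and then draw the pair $\mathbf X^\pm$ of Lemma 2 from left to right. Superscripts denote quantities evaluated on these sequences. Since $X_1$ is uniform for every $T$, the pair $(\mathbf X^u,T)$ has the law of $(\mathbf X,T)$ given $X_1=u$.

A short group is *discordant* if $\hat Z_g^+\ne\hat Z_g^-$. Every discordant group contains an erasure. Call a group $g$ of block $b$ *active* if both of the following hold:

- $\mu_g^+\le\delta$ and $\mu_g^-\le\delta$;
- block $b-1$ has at least $\Lambda/8$ discordant groups or, when $b=1$, group 0 is discordant.

Let $\mathcal G_g$ be generated by both sequences before $g$ and by the earlier parent sets. It determines whether $g$ is active, and it is independent of $T_g$.

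**An active group creates disagreements.** Let $g$ be active, and condition on $\mathcal G_g$. If $b=1$, then $\hat C_g^+\ne\hat C_g^-$. If $b\ge2$, the two parities differ exactly when $T_g$ contains an odd number of discordant groups. This has probability at least
$$\tfrac12\big(1-(1-2\sigma)^{\Lambda/8}\big)\ge\tfrac12(1-e^{-1/\delta})\ge\tfrac12(1-\delta).$$

Given $(\mathcal G_g,T_g)$, each $\mathbf X^u$ continues through $g$ with the source law conditioned on its own past. Two random signs differ with probability at least half the difference of their means. Applying Lemma 6 to both sequences, we obtain
$$\Pr(g\text{ is discordant}\mid\mathcal G_g)\ge\tfrac12\eta(1-\delta)-7\delta\eta\ge\eta/4\tag{7}$$
for short $g$, and
$$\Pr(X_i^+\ne X_i^-\mid\mathcal G_g)\ge\tfrac12\beta(1-\delta)-9\delta\ge\beta/2-10\delta\tag{8}$$
for each position $i$ of a long $g$.

**The process starts.** The symbol $X_2$ is uniform and independent of $X_1$, so $X_2^+=X_2^-$. We have $\hat Z_0=V_1V_2$ unless position 2 or 3 is a restart or group 0 is unreliable. This exception is independent of $(X_1,X_2)$ and is contained in $\mathsf{Bad}$. Hence $\mathbb E[\hat Z_0\mid X_1,X_2]$ is within $2\delta^2$ of $\beta^2X_1X_2$. Group 0 is therefore discordant with probability at least $\beta^2-\delta$.

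**The process continues.** By Lemma 5 and Doob's maximal inequality, $\Pr(\max_g\mu_g>\delta)\le\delta$. So, except with probability $2\delta$, all the $\mu_g^+$ and $\mu_g^-$ are at most $\delta$.

In each block, count the short groups that are discordant or inactive. By (7), this count stochastically dominates a binomial variable with $N$ trials and mean $\Lambda/4$. It is below $\Lambda/8$ with probability at most $e^{-\Lambda/32}$. By (2), the probability that this happens in any block is at most $\delta$.

Suppose that group 0 is discordant and that neither of these exceptions occurs. By induction on the blocks, every group is then active and every block has at least $\Lambda/8$ discordant groups. This event has probability at least $\beta^2-4\delta\ge\beta^2/2$.

**Counting erasures.** At most $2B\le\delta/\epsilon\le\delta n$ positions lie outside the blocks, so there are at least $\epsilon n$ blocks. In part (a), the expected number of erasures is at least
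$$\frac{\beta^2}2\cdot\frac\Lambda8\cdot\epsilon n\ge\epsilon n+1.\tag{9}$$
In part (b), the long groups cover at least $(1-2\delta)n$ positions. By (8), the expected number of erasures is at least
$$(1-2\delta)(\beta^2-4\delta)(\beta/2-10\delta)\,n\ge(\beta^3/2-13\delta)\,n\ge(\beta^3/2-\alpha)\,n+1.\tag{10}$$
Fix a family $T$ for which the cost is at least its average, and write $Q=Q_T$.

### D. Passing to a finite panel

Draw $m/2$ independent haplotypes from $Q$. Add a copy of each with its first two symbols negated, and let $\hat Q$ be the empirical law of the resulting panel.

Exchanging each haplotype with its copy preserves the law of the hidden chain. So $p_{\hat Q}$ is invariant under negating $X_1$ and $X_2$ together. It follows that $X_1$ is uniform and independent of $(X_3,\dots,X_n)$. Erasing the first two positions is therefore private, and $\mathsf{OPT}\le2$.

Each half of the panel consists of $m/2$ independent samples from $Q$. On an interval of length at most $s$, Cauchy–Schwarz bounds the expected total variation distance between the marginals of $\hat Q$ and $Q$ by
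$$\tfrac12\sqrt{2^s/(m/2)}=\tfrac12n^{-4}.$$
Some segment is longer than $s$ with probability at most $ne^{-\epsilon s}\le n^{-3}$. Coupling the two models segment by segment shows that some panel satisfies $\mathrm{TV}(p_{\hat Q},p_Q)\le2n^{-3}$.

Since $X_1$ is uniform in both models, the two distances conditioned on $X_1=\pm1$ sum to at most $4n^{-3}$. Sample the coupled pairs of both models from the same $U$. By Lemma 3, the pairs coincide except with probability $8n^{-2}$. The two costs therefore differ by at most $8/n\le1$. Together with (9) and (10), this proves Theorem 1. ∎

## VI. An Upper Bound for Every Panel

In this section we prove the first bound of Theorem 2. Condition on the coupled pair up to any position, and number the remaining positions $t=1,2,\dots$. Let $P^u$ be the conditional law of the continuation of $\mathbf X^u$. It is the restart model started from some distribution on the panel. Write $p_t^u$ for its next-symbol probabilities. The probability of no further erasure is
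$$A=\sum_x\prod_t\min_u p_t^u(x_t\mid x_{[t-1]}).$$
If $A\ge A_0$ for every history, the number of erasures is dominated by a geometric variable, and $\mathsf G\le1/A_0$.

We compare both laws with a reference model $R$. It has the same panel and errors, but restarts at step $t$ with probability $\rho_t\ge\rho$, where $\rho_1=1$. Let $r_t$ be its next-symbol probabilities, and put
$$d_t^u=\mathbb E_R\,D(r_t\|p_t^u),\qquad v_t^u=\mathbb E_R\,\mathrm{TV}(r_t,p_t^u).$$
These are finite because $R$ is absolutely continuous with respect to $P^u$. We have
$$\ln\frac1A\ \overset{(a)}{\le}\ \sum_t\mathbb E_R\max_u\ln\frac{r_t}{p_t^u}\ \le\ \sum_{u,t}\mathbb E_R\ln^+\frac{r_t}{p_t^u}\ \overset{(b)}{\le}\ \sum_{u,t}(d_t^u+v_t^u).\tag{11}$$
Here (a) is Jensen's inequality, and (b) uses $\ln^+z\le\ln z+(1/z-1)^+$.

Fix $u$ and drop it from the notation. Let $\Delta_t$ be the $R$-expected relative entropy of the hidden-state posterior under $R$ from that under $P$, after $t$ symbols. The two models have the same emissions. By the chain rule, $d_t+\Delta_t$ is the expected relative entropy between their predictions of the hidden state at step $t$. Each prediction mixes the previous posterior with the uniform law, so the log-sum inequality gives
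$$d_t+\Delta_t\le(1-\rho_t)\Delta_{t-1}+\rho_t\ln(\rho_t/\rho).\tag{12}$$
For $t=1$, the first term on the right is absent.

Choose $\rho_t=\max\{1/t,\rho\}$ and let $L=\lfloor1/\rho\rfloor$. Define weights
$$w_t=\sqrt t\quad(t\le L),\qquad w_t=\sqrt L\,(1-\rho)^{L-t}\quad(t>L).$$
They satisfy $w_t(1-\rho_t)\le w_{t-1}$ for $t\ge2$, and $\sum_t1/w_t\le3/\sqrt\rho$. Multiplying (12) by $w_t$ and summing gives
$$\sum_tw_td_t\le\sum_{t\le L}\frac1{\sqrt t}\ln\frac1{\rho t}\le\int_0^{1/\rho}\frac1{\sqrt z}\ln\frac1{\rho z}\,dz=\frac4{\sqrt\rho}.$$
In particular, $\sum_td_t\le4/\sqrt\rho$. By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_tv_t\le\sum_t\sqrt{d_t/2}\le\sqrt{6/\rho}.$$
Hence (11) yields $\ln(1/A)\le2(4+\sqrt6)/\sqrt\rho\le13/\sqrt\epsilon$. The second bound of Theorem 2 is proved in Appendix B. ∎

## VII. Conclusion and Future Work

When the first position is hidden, the left-to-right mechanism of [1] has a worst-case cost on Li–Stephens models that is stretched-exponential in $1/\epsilon$. The optimal cost is at most $1/\epsilon$, and scanning toward the sensitive position comes within a logarithmic factor of that bound.

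We have not determined the exponent, which lies between $1/3$ and $1/2$. Our lower bound is asymptotic and uses large artificial panels, so it makes no prediction about human reference panels. For panels of size polynomial in $1/\epsilon$, Theorem 2 gives a quasi-polynomial bound, and we do not know whether a polynomial bound holds. The behavior of the mechanism with several sensitive positions is also not addressed here.

## Appendix A: Proof of Lemma 4

Fix $T$. We first bound the influence of earlier group signs on later ones under $Q_T$.

Consider a final stretch of the groups of one block, conditioned on all earlier signs. Its density with respect to uniform signs is a product of factors:

- $1+\eta Z_gC_g$ for each unfrozen short group;
- $1$ for each frozen group;
- a number in $[\delta,2]$ for the long group.

The unfrozen short groups are consecutive. Their terms $Z_gC_g$ add up to a difference of two partial sums, each at most $1/\eta$ in absolute value. Since $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, the logarithm of the product of their factors is at most $2+\eta^2N\le3$ in absolute value. The density therefore lies in $[1/\gamma,\gamma]$.

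Let $i$ lie in block $b$, and let $Z^\to$ list the signs of the groups that begin at or after $i$. In the conditional law of $Z^\to$, the earlier signs enter only through the rest of block $b$ and through block $b+1$. Any two such conditional laws are thus within a factor $\gamma^4$ of each other pointwise. The same holds for any two mixtures of them.

Now fix $M\ni i$ and all restarts other than the one possibly at $i$. If $i$ is not a restart, it lies in a segment $I\cup I'$, where $I$ ends at $i-1$ and $I'$ begins at $i$. Making $i$ a restart splits this segment. It changes neither the law of the other segments nor that of $V_I$. So it suffices to compare the two conditional laws of $V_{I'}$ given $V_I$.

In both cases, $V_{I'}$ is the same function of $V_i$, of the signs $Z^\to$ of the haplotype copied on $I'$, and of independent fresh signs at later marks. Suppose first that $i$ does not begin a group.

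- If $i$ is not a restart, it is a break. Given $V_I$, the sign $V_i$ is then uniform and independent of $Z^\to$, and the law of $Z^\to$ is one of the mixtures above.
- If $i$ is a restart, each value of $V_i$ has probability at most 1. Given $(V_I,V_i)$, the law of $Z^\to$ is again such a mixture.

If $i$ begins a group, then $V_i$ is a coordinate of $Z^\to$, and only the mixtures need to be compared. In all cases, a restart at $i$ multiplies the probability of each value of $\mathbf V$ by at most $2\gamma^4=\Gamma$.

The prior probability of that restart is $\pi=\rho/\lambda$. By Bayes' rule, its posterior probability is at most
$$\frac{\Gamma\pi}{\Gamma\pi+1-\pi}\le\Gamma\pi=\frac1\Lambda.$$
Averaging over the other restarts completes the proof. ∎

## Appendix B: Proof of the Second Bound in Theorem 2

Use (11) with $\rho_1=1$ and $\rho_t=\rho$ for $t\ge2$, and fix $u$. Now $R$ is $P$ conditioned on a restart at step 1, so $R\le P/\rho$. From (12),
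$$\sum_td_t\le\ln(1/\rho),\qquad d_t\le(1-\rho)^{t-1}\ln(1/\rho).$$
With $t_0=\lceil4\rho^{-1}\ln(1/\rho)\rceil$, Pinsker's inequality gives $\sum_{t>t_0}v_t\le2$.

Let $a_t$ and $a_t'$ be the probabilities of $V_t=+1$ given the observed past, under $R$ and $P$ respectively. Then $\mathrm{TV}(r_t,p_t)=\beta|a_t-a_t'|$, and
$$|a_t-a_t'|\le a_t(1-a_t)+a_t'(1-a_t')+(a_t-a_t')^2.$$
The last term has $R$-expectation at most $d_t/(2\beta^2)$. It remains to bound the $R$-expectations of
$$F=\sum_{t\le t_0}a_t(1-a_t)\qquad\text{and}\qquad F'=\sum_{t\le t_0}a_t'(1-a_t').$$

Under $R$, given the observed past, Pinsker's inequality shows that $X_t$ carries at least $2\beta^2a_t(1-a_t)$ nats about the hidden path. The same holds under $P$ with $a'_t$. In either model, given any observed past, the remaining hidden path through step $t_0$ has entropy at most $\ln m+t_0\rho\ln(em/\rho)$. By the chain rule, the remaining part of $F$ under $R$, or of $F'$ under $P$, has conditional mean at most
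$$J=\frac{\ln m+t_0\rho\ln(em/\rho)}{2\beta^2}=O_\theta\Big(\ln\frac1\epsilon\,\ln\frac m\epsilon\Big).$$
In particular, $\mathbb E_RF\le J$.

The terms of $F'$ are at most 1. Applying Markov's inequality at the successive times when its partial sums pass multiples of $2J+1$ gives
$$P\big(F'>j(2J+1)\big)\le2^{-j}.$$
Since $R\le P/\rho$,
$$\mathbb E_RF'\le(2J+1)\sum_{j\ge0}\min\{1,2^{-j}/\rho\}=O_\theta\Big(\ln\frac m\epsilon\,\ln^2\frac1\epsilon\Big).$$
Substituting these estimates into (11) proves the bound. ∎

## References

[1] F. Ye, H. Cho, and S. El Rouayheb, "Mechanisms for hiding sensitive genotypes with information-theoretic privacy," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, pp. 4090–4105, 2022. arXiv:2007.05139.

[2] N. Li and M. Stephens, "Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data," *Genetics*, vol. 165, pp. 2213–2233, 2003.

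[3] B. Jiang, M. Seif, R. Tandon, and M. Li, "Answering count queries for genomic data with perfect privacy," *IEEE Trans. Inf. Forensics Security*, vol. 18, pp. 3862–3875, 2023.

[4] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb, "Between close enough to reveal and far enough to protect: A new privacy region for correlated data," arXiv:2501.14313, 2025.

[5] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb, "Perfect privacy and strong stationary times for Markovian sources," arXiv:2601.16857, 2026.

[6] X. Bressaud, R. Fernández, and A. Galves, "Decay of correlations for non Hölderian dynamics. A coupling approach," *Electron. J. Probab.*, vol. 4, paper 3, 1999.

[7] V. S. A. Kumar and H. Ramesh, "Coupling vs. conductance for the Jerrum–Sinclair chain," *Random Structures & Algorithms*, vol. 18, 2001.

[8] S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi, "New algorithmic directions in optimal transport and applications for product spaces," arXiv:2509.21502, 2025.

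[9] C. Gallesco and D. Y. Takahashi, "Mixing rates for potentials of non-summable variations," *Ergodic Theory Dynam. Systems*, vol. 42, 2022.

[10] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, pp. 677–696, 1975.
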